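# Safe Exploration with Generalized Linear Models: A Short Proof of Safety and Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe exploration asks an agent to learn a good policy without violating a constraint along the way. For this task, Wachi, Hashimoto, Shen and Hashimoto (2023) proposed the algorithm GLM-MASE. Their main guarantee is safety together with regret $\widetilde O(H\sqrt{d^3(T-t^\star)})$ after $t^\star$ initial episodes. We give a self-contained proof that uses two scalar supermartingales and one telescoping sum. It needs no vector or matrix concentration inequality, and it gives safety with probability one. The constant in the regret bound depends on the feature coverage only through episodes in which the safety filter can override the planned policy. We show that the original statement is false if this dependence is omitted.

## 1 Introduction

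In safety-critical reinforcement learning (RL), a constraint must hold during training as well as afterwards. Wachi et al. [1] express several such requirements as one generalized safe exploration (GSE) problem. Their algorithm for generalized linear models (GLMs) plans optimistically, executes only actions certified as safe, and stops if no action is certified. Their main quantitative result is its near-optimality [1, Theorem 5.7], which accompanies a safety guarantee [1, Theorem 5.6].

The proof in [1] imports most of its work. It takes confidence bounds and a regret theorem from Wang et al. [2]. These rest on self-normalized martingale inequalities, a covering argument, concentration of the regret, and the elliptical potential lemma. It then adds a random-matrix eigenvalue bound from Li et al. [3] and a comparison between penalized and constrained problems. We know of no later proof of the theorem.

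**Contributions.** We replace this chain by three short lemmas.

- Costs are observed exactly, so the safety bound is a fact of linear algebra.
- The value bound follows by comparing two squared losses. The link function is never differentiated.
- A supermartingale built from $1/\det\Lambda$, where $\Lambda$ is the design matrix, bounds the expected bonuses. The same inequality bounds the smallest eigenvalue of $\Lambda$. It thus does the work of the potential lemma, the concentration of the regret, and the random-matrix bound.

Beyond elementary inequalities, the proof uses only Hoeffding's lemma and the volume bound for nets.

The original statement needs some care. Its "second moment matrix" $\Sigma$ is not defined, and its policy can be read in several ways. We define $\Sigma$ and treat three readings in one proof. For the estimator and policy displayed in [1], we obtain the stated bound with a constant that may depend on $\lambda_{\min}(\Sigma)$. Without that dependence the claim is false (Proposition 5.8). Appendix A lists our conventions and what we do not cover. Theorems 3.1, 5.6 and 5.7 carry the same numbers as in [1].

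## 2 Preliminaries

**Definitions.** A constrained Markov decision process (CMDP) has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernel $\mathcal P$, and a reward and a cost $r,g:\mathcal S\times\mathcal A\to[0,1]$. As in [1], both are observed without noise. The initial state may be fixed or drawn independently in each episode from a fixed law. For $\gamma\in(0,1]$, put

$$V^\pi=\mathbb E_\pi\sum_{h=1}^H\gamma^{h-1}r(s_h,a_h),\qquad V_{\max}=\sum_{h=1}^H\gamma^{h-1}\in[1,H].$$

A policy that stops earns nothing afterwards. The value in [1] is $\gamma V^\pi$, so our bounds apply to it too. We assume that maxima are attained and that all selections are measurable.

**Generalized linear models.** Let $\mathbb B^d$ be the Euclidean unit ball. We are given features $\phi:\mathcal S\times\mathcal A\to\mathbb B^d$ and a link $f:[-1,1]\to[-1,1]$ with

$$\underline\kappa|x-y|\le|f(x)-f(y)|\le\overline\kappa|x-y|,\qquad \underline\kappa>0. \tag{1}$$

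This follows from [1, Assumption 5.2], and it forces $\underline\kappa\le1$. With $\|x\|_A=\sqrt{x^\top Ax}$ and a constant $\alpha_{\max}>0$, define

$$\mathcal F=\{f(\langle\phi,\theta\rangle):\theta\in\mathbb B^d\},$$

$$\mathcal F_{\rm up}=\{\min\{V_{\max},F+\alpha\|\phi\|_A\}:F\in\mathcal F,\ 0\le\alpha\le\alpha_{\max},\ 0\prec A\preceq I\}.$$

**Two standard facts.**

- *Hoeffding's lemma.* If $\xi$ has mean zero and lies in an interval of length $R$, then $\mathbb Ee^{s\xi}\le e^{s^2R^2/8}$ for all real $s$.
- *Volume bound.* For $0<\eta\le1$, the unit ball of a $p$-dimensional normed space contains an $\eta$-net of at most $(3/\eta)^p$ points.

## 3 Problem Formulation

The GSE problem is to maximize $V^\pi$ subject to $g(s_h,a_h)\le b_h$ almost surely for every $h$, where $b_h$ is revealed at step $h$. Let $\pi^\star$ be an optimal policy.

**Generality of the GSE problem.** Wachi et al. compare this constraint with three others, where $\gamma_g\in(0,1]$:

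1. $\sum_h\gamma_g^hg(s_h,a_h)\le\xi_1$ almost surely.
2. $\mathbb E_\pi\sum_h\gamma_g^h\,\mathbb I(s_h\in S_{\rm unsafe})\le\xi_2$.
3. $g(s_h,a_h)\le\xi_3$ almost surely for every $h$.

**Theorem 3.1.** *For each of these constraints, some choice of cost and thresholds gives a GSE problem with the same feasible policies.*

The proof is in Appendix B. As in [1], the thresholds for the second constraint depend on the policy.

**Assumptions.** The agent can end an episode with an emergency stop, which is always safe. We also keep the margin condition of [1].

**Assumption 3.2 (Safety margin).** For some $\zeta>0$, the policy $\pi^\star$ satisfies $g(s_h,a_h)\le b_h-\zeta$ almost surely for every $h$.

## 4 Method

Fix $T\ge2$ and $\delta=1/(TH)$. The policy $\pi^{(t)}$ is computed from the history $\mathcal H_t$ of the first $t$ episodes and is used in episode $t+1$. For the analysis we let the process run through episode $T+1$.

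Let $x_h^\tau=\phi(s_h^\tau,a_h^\tau)$, with $x_h^\tau=0$ if episode $\tau$ stopped before acting at step $h$. Put

$$\Lambda_{h,t}=I+\sum_{\tau\le t}x_h^\tau(x_h^\tau)^\top,\qquad w_{h,t}(s,a)=\|\phi(s,a)\|_{\Lambda_{h,t}^{-1}}.$$

A *fit* at $(h,t)$ is a least-squares minimizer in $\mathcal F$, using the episodes $\tau\le t$ that acted at step $h$.

**The shield.** Let $\mu_{h,t}$ be a fit to the observed costs, and let $\Gamma_{h,t}=C_gw_{h,t}$. The certified actions are

$$\mathcal A^+_{h,t}(s)=\{a:\min\{1,\mu_{h,t}(s,a)+\Gamma_{h,t}(s,a)\}\le b_h\}.$$

The agent takes the action proposed by $\pi^{(t)}$ if it is certified. Otherwise it takes any certified action, or stops if there is none.

**Planning.** The planner maximizes over sets $K_{h,t}(s)\supseteq\mathcal A^+_{h,t}(s)$. Three readings of [1] give three rules.

| Rule | $K_{h,t}(s)$ | Origin in [1] |
|---|---|---|
| Plain | $\mathcal A$ | The estimator of Lemma 5.5 and the displayed greedy policy |
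| Penalized | $\mathcal A$ if $\mathcal A^+_{h,t}(s)\ne\emptyset$, else $\emptyset$ | Planning with the modified reward |
| Shielded | $\mathcal A^+_{h,t}(s)$ | Choosing among certified actions |

For the last two rules, $b_h$ must be a fixed function of the step and the state. A remaining budget can be included in the state.

For a penalty $c\in[0,1]$, define the target

$$y_{K,u}(s,a,s')=\begin{cases}r(s,a)+\gamma\max_{a'\in K(s')}u(s',a')&\text{if }K(s')\neq\emptyset,\\-c&\text{otherwise,}\end{cases}$$

and let $\mathcal T_Ku(s,a)$ be its mean over $s'\sim\mathcal P(\cdot\mid s,a)$. For the plain rule, $\mathcal T_K$ is the usual Bellman operator.

For $h=H,\dots,1$, the algorithm sets

$$Q_{h,t}=\min\{V_{\max},F_{h,t}+\beta w_{h,t}\}.$$

Here $F_{H,t}$ is a fit to the rewards. For $h<H$, $F_{h,t}$ is a fit to the targets with $K=K_{h+1,t}$ and $u=Q_{h+1,t}$. The functions being estimated are

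$$\overline F_{H,t}=r,\qquad \overline F_{h,t}=\mathcal T_{K_{h+1,t}}Q_{h+1,t}\quad(h<H).$$

The policy $\pi^{(t)}$ maximizes $Q_{h,t}(s,\cdot)$ over $K_{h,t}(s)$ and stops if this set is empty.

**Constants.** As in [1], we take

$$C_g=C\,\frac{\overline\kappa}{\underline\kappa}\sqrt{1+M+\overline\kappa+d^2\ln\frac{1+\overline\kappa+\alpha_{\max}}\delta},\qquad\beta=C_{Q/g}C_g.$$

There $M$ bounds $|f''|$, while here any $M\ge0$ will do. For sufficiently large universal constants $C$ and $C_{Q/g}$,

$$2\overline\kappa\le C_g\le\beta,\qquad\beta\ge7(\overline\kappa/\underline\kappa)\sqrt\ell,\qquad\ell:=9d^2\ln\bigl(42(1+\overline\kappa)TH\bigr). \tag{2}$$

**Connections to earlier analyses.** Optimistic value iteration and the net over its value functions come from Jin et al. [4] and Wang et al. [2]. The squared-loss comparison follows Russo and Van Roy [5], and was used in RL in [6, 7]. The determinant identity is the one behind the elliptical potential lemma [8, 9]. Up to constants, the first inequality of Lemma 5.5 also follows from that lemma and a multiplicative martingale bound. Our simplification is to prove this inequality directly, deduce the eigenvalue bound from it, and handle safety without probability.

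## 5 Guarantees under Generalized Linear CMDP Assumptions

### 5.1 Generalized Linear CMDPs

Put $\varepsilon=\min\{1,\alpha_{\max},\zeta/2\}$. Call an index $t\in[1,T]$ *accurate* if $\beta\|\Lambda_{h,t}^{-1/2}\|_{\rm op}\le\varepsilon$ for every $h$.

**Assumption 5.1 (GL-CMDP).** We have $r,g\in\mathcal F$. For each $2\le h\le H$, there is a deterministic family $\mathcal K_h$ of at most $T^{3d^2}$ set-valued maps such that:

- $K_{h,t}\in\mathcal K_h$ whenever $t$ is accurate;
- $\mathcal T_Ku\in\mathcal F$ for all $K\in\mathcal K_h$ and $u\in\mathcal F_{\rm up}$.

For the plain rule, $\mathcal K_h$ has one element, and this is [1, Assumption 5.3] together with its terminal case $r\in\mathcal F$. Appendix E discusses the other rules.

**Assumption 5.2 (Meaning of $\Sigma$).** We have $\lambda:=\lambda_{\min}(\Sigma)>0$. Almost surely, for every $h$ and every $t\in[t^\star,T]$,

$$\sum_{\tau=1}^t\mathbb E\bigl[x_h^\tau(x_h^\tau)^\top\mid\mathcal H_{\tau-1}\bigr]\succeq t\,\Sigma.$$

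The proof in [1] applies [3, Proposition 1], which concerns independent samples with a common second moment $\Sigma$. Drawing the features afresh from such a law is a special case of Assumption 5.2.

We allow any integer $1\le t^\star\le T$. The choice in [1] is the least $t$ with

$$\lambda tH-C_1\sqrt{tHd}-C_2\sqrt{tH\ln\delta^{-1}}\ge2C_g/\zeta, \tag{3}$$

where $C_1,C_2$ are universal constants.

### 5.2 Analysis of GLM-MASE

**Uncertainty quantifiers.** The first two lemmas control the fits. The third controls the widths $w_{h,t}$. Appendix C proves these lemmas and both theorems.

**Lemma 5.3.** *If $g\in\mathcal F$, then $|\mu_{h,t}-g|\le2\overline\kappa\,w_{h,t}\le\Gamma_{h,t}$ everywhere, for all $h$ and $t$.*

**Lemma 5.4.** *Under Assumption 5.1, with probability at least $1-\delta/2$, we have $|F_{h,t}-\overline F_{h,t}|\le\beta w_{h,t}$ everywhere, for all $h$ and all accurate $t$.*

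**Lemma 5.5.** *Put $q_{h,t}=\mathbb E\bigl[\|x_h^{t+1}\|^2_{\Lambda_{h,t}^{-1}}\mid\mathcal H_t\bigr]$ and $L=2d\ln(T+2)+2\ln(2H/\delta)$. Under Assumption 5.2, with probability at least $1-\delta/2$, every $h$ satisfies*

$$\sum_{t=0}^Tq_{h,t}\le L\qquad\text{and}\qquad\|\Lambda_{h,t}^{-1}\|_{\rm op}\le\frac L{\lambda t}\quad(t^\star\le t\le T).$$

**Theoretical results.** Call $t$ *overridden* if, given $\mathcal H_t$, the shield has positive probability of rejecting a proposal of $\pi^{(t)}$. Let $n=T-t^\star+1$, and let $m\le n$ count the overridden indices in $[t^\star,T]$.

**Theorem 5.6 (Safety).** *If $g\in\mathcal F$, then with probability one every executed action satisfies $g(s_h^t,a_h^t)\le b_h$.*

**Theorem 5.7 (Near-optimality).** *Suppose Assumptions 3.2, 5.1 and 5.2 hold, and put $t_1=\lceil\beta^2L/(\lambda\varepsilon^2)\rceil$. With probability at least $1-\delta$,*

$$\sum_{t=t^\star}^T\bigl[V^{\pi^\star}-V^{\pi^{(t)}}\bigr]\le2H\beta\sqrt L\left(\sqrt n+2\sqrt{m/\lambda}\right)+V_{\max}t_1. \tag{4}$$

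*In particular, for $t^\star$ given by (3) and sufficiently large $T$, the sum is*

$$\widetilde O\Bigl(H\sqrt{d^3(T-t^\star)}\Bigr).$$

*Besides logarithms and constants of the link, $\widetilde O$ hides only the factor $1+2\sqrt{m/(\lambda n)}\le3\lambda^{-1/2}$.*

The last factor equals one when $\pi^{(t)}$ is the policy actually executed. This is the setting of the regret theorem that [1] imports from [2], and it always holds for the shielded rule.

The next proposition explains the form of the theorem. Its proof is in Appendix D.

**Proposition 5.8.** *For every large $T$, each of the following occurs in some instance with $d=1$ and $\zeta\ge1/8$. Both instances satisfy all our assumptions for the plain rule, and (3) gives $t^\star=o(T)$.*

*(a) $H=1$, and the policies $\pi^{(t)}$ have regret $\Theta(\sqrt{m/\lambda})=\Theta(T^{7/10})$ over $[t^\star,T]$.*

*(b) $H=2$, and with probability at least $3/4$ the executed policies have regret $\Omega(T)$ over $[t^\star,T]$. Such an instance exists for every agent that executes safe deterministic policies.*

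By (a), the term $\sqrt{m/\lambda}$ is necessary. By (b), closure under the ordinary Bellman operator cannot give a guarantee for the executed policies.

## 6 Conclusion

We proved the safety and near-optimality of GLM-MASE from a deterministic interpolation bound and two scalar supermartingales. The proof also shows what the shield costs. Overriding the planner adds a term that depends on coverage, while planning within the shield requires closure under the corresponding Bellman operator.

# Appendices

## A Limitations

Besides defining $\Sigma$, we adopt two conventions.

- The targets in [1, Lemma 5.5] omit the discount and carry the episode index $\tau$. We include the discount, as the Bellman operator of [1] does. We also recompute the targets with the current estimate, as in [2], which [1] cites as the proof of that lemma.
- We state $r\in\mathcal F$ explicitly. Both [1] and [2] model the last-step Q-function in $\mathcal F$.

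The penalized and shielded rules use a constant penalty, as the experiments of [1] do. The unbounded penalty $-c/\min_a\Gamma$ of [1] does not enter the plain rule. For the penalized rule, we cover it when every state has an action with margin $\zeta$ (Appendix E). We make no claim when such unbounded penalties persist in the regression targets. Outside that special case, Assumption 5.1 for these two rules is an additional hypothesis.

Finally, as in [1], coverage is assumed. The algorithm does not create it.

## B Proof of Theorem 3.1

For constraint 1, take $b_h=1$ for $h<H$ and

$$b_H=\gamma_g^{-H}\Bigl(\xi_1-\sum_{h<H}\gamma_g^hg(s_h,a_h)\Bigr).$$

The first $H-1$ inequalities always hold, and the last is constraint 1 rearranged. For constraint 2, take zero cost and let every $b_h$ be $\xi_2$ minus the left side of that constraint. For constraint 3, take $b_h=\xi_3$. ∎

## C Proofs for GLM-MASE

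We drop the subscript $h$ when it is fixed. By (1) and Cauchy–Schwarz, all $\theta,\theta'\in\mathbb B^d$ satisfy

$$|f(\langle\phi,\theta\rangle)-f(\langle\phi,\theta'\rangle)|\le\overline\kappa\,\|\theta-\theta'\|_{\Lambda_t}\,w_t\le\overline\kappa\Bigl(4+\underline\kappa^{-2}\sum_{\tau\le t}D_\tau^2\Bigr)^{1/2}w_t, \tag{5}$$

where $D_\tau=f(\langle x^\tau,\theta\rangle)-f(\langle x^\tau,\theta'\rangle)$.

### C.1 Proofs of Lemma 5.3 and Theorem 5.6

The function $g\in\mathcal F$ has zero loss, so the fit $\mu_t$ agrees with $g$ on the data. Apply (5) to their parameters. Every $D_\tau$ vanishes, which proves the lemma.

A certified action therefore satisfies $g\le\min\{1,\mu_t+\Gamma_t\}\le b_h$, which proves the theorem. ∎

### C.2 Proof of Lemma 5.4

At $h=H$ the targets are exact values of $r\in\mathcal F$, so the preceding argument applies. Let $h<H$.

Fix $K\in\mathcal K_{h+1}$ and $z=(\theta,\theta',\theta'',B)$, where the vectors lie in $\mathbb B^d$ and $B$ is a $d\times d$ matrix with $\|B\|_{\rm op}\le1$. The function

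$$u=\min\{V_{\max},f(\langle\phi,\theta''\rangle)+\|B\phi\|_2\}$$

takes values in $[-1,2]$, so $y_{K,u}$ takes values in $[-1,3]$. Let $\xi_\tau$ be the value of $y_{K,u}-\mathcal T_Ku$ on the step-$h$ transition of episode $\tau$, or zero if there is none. With $D_\tau$ as in (5), put

$$Z_t(z)=\sum_{\tau\le t}\bigl(D_\tau\xi_\tau-\tfrac14D_\tau^2\bigr).$$

Given everything before that transition, $D_\tau$ is known, and $\xi_\tau$ has mean zero and lies in an interval of length 4. By Hoeffding's lemma, $e^{Z_t/8}$ is a supermartingale. Hence $\Pr[Z_t(z)>8\ell]\le e^{-\ell}$.

Measure $z$ by the largest of its four component norms. Moving $z$ by $\eta$ changes $D_\tau$ by at most $2\overline\kappa\eta$ and $\xi_\tau$ by at most $2(1+\overline\kappa)\eta$. Since $|D_\tau|\le2$ and $|\xi_\tau|\le4$, it changes $Z_t$ by at most $14(1+\overline\kappa)T\eta$.

Take a net with $1/\eta=14(1+\overline\kappa)T$. The dimension is $3d+d^2\le4d^2$, and the definition of $\ell$ gives

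$$HT\cdot T^{3d^2}\cdot\bigl(42(1+\overline\kappa)T\bigr)^{4d^2}e^{-\ell}\le\delta/2.$$

By a union bound, with probability at least $1-\delta/2$ we have $Z_t(z)\le8\ell+1$ for all $h<H$, $t\le T$, $K$ and $z$.

Now let $t$ be accurate. Choose $K=K_{h+1,t}$ and $B=\beta\Lambda_{h+1,t}^{-1/2}$, and let $\theta''$ be the parameter of $F_{h+1,t}$. Then $u=Q_{h+1,t}$. Taking $\alpha=\varepsilon$ and $A=B^2/\varepsilon^2$ shows that $u\in\mathcal F_{\rm up}$, so $\overline F_{h,t}\in\mathcal F$.

Let $\theta$ and $\theta'$ be parameters of $F_{h,t}$ and $\overline F_{h,t}$. The fit has the smaller loss, so $\sum(\xi_\tau-D_\tau)^2\le\sum\xi_\tau^2$. This rearranges to

$$\sum_{\tau\le t}D_\tau^2\le4Z_t(z)\le32\ell+4.$$

Since $\underline\kappa\le1\le\ell$, inequalities (5) and (2) give

$$|F_{h,t}-\overline F_{h,t}|\le(\overline\kappa/\underline\kappa)\sqrt{40\ell}\;w_{h,t}\le\beta w_{h,t}.\qquad∎$$

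### C.3 Proof of Lemma 5.5

Let $X_t=\|x^{t+1}\|^2_{\Lambda_t^{-1}}\in[0,1]$. The rank-one update gives $\det\Lambda_{t+1}=(1+X_t)\det\Lambda_t$. Also,

$$\mathbb E\Bigl[\frac1{1+X_t}\Bigm|\mathcal H_t\Bigr]\le\mathbb E\Bigl[1-\frac{X_t}2\Bigm|\mathcal H_t\Bigr]\le e^{-q_t/2}.$$

Therefore $\exp(\frac12\sum_{\tau<t}q_\tau)/\det\Lambda_t$ is a supermartingale starting at 1. By Markov's inequality, its value at $T+1$ is at most $2H/\delta$, except with probability $\delta/(2H)$. Since $\det\Lambda_{T+1}\le(T+2)^d$, taking logarithms gives $\sum_{t=0}^Tq_t\le L$. A union bound covers all $h$.

For the second claim, write $\Sigma_\tau=\mathbb E[x^\tau(x^\tau)^\top\mid\mathcal H_{\tau-1}]$. We have $\Lambda_{\tau-1}^{-1}\succeq\Lambda_t^{-1}$ for $\tau\le t$. Hence, for $t^\star\le t\le T$,

$$L\ge\sum_{\tau=1}^t\operatorname{tr}(\Lambda_{\tau-1}^{-1}\Sigma_\tau)\ge\operatorname{tr}\Bigl(\Lambda_t^{-1}\sum_{\tau=1}^t\Sigma_\tau\Bigr)\ge\lambda t\,\|\Lambda_t^{-1}\|_{\rm op}.\qquad∎$$

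### C.4 Proof of Theorem 5.7

Work on the events of Lemmas 5.4 and 5.5. Indices below $t_1$ contribute at most $V_{\max}t_1$. Fix $t$ with $\max\{t^\star,t_1\}\le t\le T$. It is accurate by Lemma 5.5, and we omit it from subscripts.

**One episode.** Put $e_h=Q_h-\overline F_h$. As shown in C.2, $\overline F_h\in\mathcal F$, so $\overline F_h\le1\le V_{\max}$. Lemma 5.4 then gives

$$0\le e_h\le2\beta w_h.$$

Let $v_h(s)=\max_{a\in K_h(s)}Q_h(s,a)$, with $v_h(s)=0$ if $K_h(s)=\emptyset$ or $h=H+1$. Consider any policy $\pi$ that acts within the sets $K_h$ and stops exactly when they are empty. Let $J^\pi\le V^\pi$ be its value when the reward just before a stop is replaced by $-c$.

The mean of this modified reward plus $\gamma v_{h+1}(s_{h+1})$, given $(s_h,a_h)$, is $\overline F_h=Q_h-e_h$. Telescoping over the steps at which $\pi$ acts gives

$$\mathbb E\,v_1(s_1)-J^\pi=\mathbb E_\pi\sum_h\gamma^{h-1}\bigl[e_h(s_h,a_h)+v_h(s_h)-Q_h(s_h,a_h)\bigr]. \tag{6}$$

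Along $\pi^\star$, Lemma 5.3 and accuracy give $\mu+\Gamma\le g+2\Gamma\le g+\zeta\le b_h$. Thus $\pi^\star$ acts within $K_h$ and never stops. Every term in (6) is nonnegative, so $V^{\pi^\star}\le\mathbb E\,v_1(s_1)$.

Along $\pi^{(t)}$ we have $v_h(s_h)=Q_h(s_h,a_h)$. Applying (6) again gives

$$V^{\pi^\star}-V^{\pi^{(t)}}\le2\beta\sum_{h=1}^HW_{h,t},\qquad W_{h,t}:=\mathbb E_{\pi^{(t)}}w_{h,t}(s_h,a_h), \tag{7}$$

where the width counts as zero after a stop.

**Summing over episodes.** Fix $h$. If $t$ is not overridden, episode $t+1$ follows $\pi^{(t)}$, so $W_{h,t}\le\sqrt{q_{h,t}}$ by Jensen's inequality. By Cauchy–Schwarz and Lemma 5.5, these terms sum to at most $\sqrt{nL}$.

If $t$ is overridden, Lemma 5.5 gives $W_{h,t}\le\sqrt{L/(\lambda t)}$. There are at most $m$ such indices, and $\sum_{j\le m}j^{-1/2}\le2\sqrt m$. These terms therefore sum to at most $2\sqrt{mL/\lambda}$. Summing (7) proves (4).

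Finally, $\beta\sqrt L=\widetilde O(d^{3/2})$. With the other parameters fixed, both $t_1$ and the index in (3) grow at most polylogarithmically in $T$. For large $T$ we thus have $V_{\max}t_1\le H\sqrt n$ and $n\le2(T-t^\star)$, which gives the stated rate. ∎

## D Proof of Proposition 5.8

Put $\rho=T^{-1/5}$ and $\gamma=\alpha_{\max}=1$. In both examples $\lambda=\Theta(\rho^2)$ and $C_g,\beta=O(\sqrt{\ln T})$. Hence (3) gives $t^\star=O(T^{4/5}\ln T)$.

**(a)** Take $H=1$, $f(x)=(1+x)/2$, and one state with actions $a_0,a_1$ of features $\rho$ and $1$. Let

$$g=f(\phi),\qquad b_1=3/4,\qquad r=f(-\vartheta\phi),\qquad\vartheta=(1+T\rho^2)^{-1/2}.$$

For large $T$, the action $a_0$ is always certified and has margin at least $1/8$. The action $a_1$ is unsafe. The agent always executes $a_0$, so $\Sigma=\rho^2$ and $\Lambda_t=1+t\rho^2$. The reward fit is exact for $t\ge1$.

Before clipping, the optimistic value of $a_1$ exceeds that of $a_0$ by

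$$(1-\rho)\bigl(\beta\Lambda_t^{-1/2}-\vartheta/2\bigr)>0.$$

The optimistic value of $a_0$ is at most $1/2+\beta\rho<1$, so clipping preserves this order. Thus every $\pi^{(t)}$ proposes $a_1$, is overridden, and loses $\vartheta(1-\rho)/2$. The total is $\Theta(T^{7/10})=\Theta(\sqrt{m/\lambda})$.

**(b)** Take $H=2$, $f(x)=x$, $g=\phi$, $r=\phi/2$, $b_1=2$ and $b_2=3/4$. There are $4(T+1)$ actions and four states, whose sets of features are as follows.

| State | $s_1$ | good | bad | null |
|---|---|---|---|---|
| Features | $\{1\}$ | $\{\rho,\frac12,1\}$ | $\{\rho,1\}$ | $\{0\}$ |

Fix a hidden action $a^\circ$. From $(s,a)$, move to null with probability $1-\phi(s,a)/4$. Otherwise move to good if $(s,a)=(s_1,a^\circ)$, and to bad if not.

Every $u\in\mathcal F_{\rm up}$ equals $k\phi$ for some $k\in[-1,2]$. Its maximum is $v=\max\{k\rho,k\}$ at both good and bad, and zero at null. Its Bellman update is therefore $(1/2+v/4)\phi\in\mathcal F$, so closure holds. At step 1 every action is certified. At step 2 the feature $\rho$ is certified for large $T$. Hence Assumption 5.2 holds with $\Sigma=\rho^2/4$.

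The optimal policy plays $a^\circ$ and then the feature $1/2$ at good. It has value $9/16$ and margin $1/4$. A safe policy that starts with another action has value at most $1/2+\rho/8$.

Choose $a^\circ$ uniformly at random. Until the agent first tries $a^\circ$ at $s_1$, its observations match those of the same environment with no hidden action. It therefore tries $a^\circ$ within $T+1$ episodes with probability at most $1/4$. The same bound holds for some fixed $a^\circ$. For that choice, the regret is at least $n(1/16-\rho/8)$ with probability at least $3/4$. ∎

## E The Penalized and Shielded Rules

**When every state has an action with margin $\zeta$ at every step.** At an accurate index these actions are certified, as in C.4. The penalized rule then has $K_{h,t}\equiv\mathcal A$, and no penalty remains in the recomputed targets. Theorem 5.7 thus holds under the closure assumption of [1] for any penalty, including $-c/\min_a\Gamma$.

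**When $\mathcal S$ and $\mathcal A$ are finite.** The size condition in Assumption 5.1 holds for both rules once $T>|\mathcal S||\mathcal A|$. At an accurate index we have $\Lambda_{h,t}\succ I$, so the observed features span $\mathbb R^d$ and $\mu_{h,t}=g$. Whether a pair $(s,a)$ is certified is then either constant or decided by one linear inequality in $\Lambda_{h,t}^{-1}$. Since $N$ closed halfspaces in $\mathbb R^p$ give at most $(N+1)^p$ membership patterns, there are at most $(|\mathcal S||\mathcal A|+1)^{d^2}$ possible shields. In general, data-dependent safe sets can make covering numbers arbitrarily large, as shown by Roknilamouki et al. [10].
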